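# Distributed stochastic MPC with multiplicative uncertainty: closed-loop guarantees and near-optimality under mean–variance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed stochastic Model Predictive Control (MPC) scheme for mean-square stabilizable linear networks with unbounded multiplicative noise. It needs neither a stabilizing neighbor feedback nor a block-diagonal Lyapunov function. If initially feasible, it stays feasible from the measured state, satisfies the chance constraints in closed loop, and drives every subsystem to zero exponentially in mean square. For sufficiently large horizon and communication range, it is initially feasible exactly when some causal controller converges and satisfies the Cantelli form of the constraints.

Suppose in addition that the graph has subexponential growth, the data are uniformly bounded, the weights are uniformly positive definite, and the constraints, together with a bound on local second moments, can be met with a uniform margin. Then a horizon and a range independent of the network size give a cost within a factor $1+\tau$ of the best centralized nonlinear controller under these constraints. For linearized Cantelli constraints both are $O(\log(1/\tau))$, and this order is optimal for the range.

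## 1 Introduction

Stochastic MPC of a large network has to cope with two difficulties. Unbounded noise can make the optimization problem infeasible, and the covariance of the state is dense even when the network is sparse. With multiplicative noise, the covariance also depends on the planned inputs.

Mark and Liu [1], building on the centralized schemes [2, 3], addressed this setting. Their main theorem states that initial feasibility implies recursive feasibility, $\mathbb E\{x(k)^\top Qx(k)\}\to0$, and chance constraint satisfaction. It assumes a stabilizing feedback that uses only neighboring states, and a block-diagonal Lyapunov function. The covariance is replaced by a block-diagonal bound that is inflated at each prediction step. The measurement is not used for initialization when it causes infeasibility, so, as they point out, the probabilities are conditioned on the last time it was used. No comparison with the optimal cost is given.

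Closed-loop chance constraint satisfaction has been obtained elsewhere in two ways. Indirect feedback [4] constrains a nominal state that is not reset to the measurement. It has been extended to networks with additive noise [5], to nonlinear systems [6], and to risk constraints with bounds on the average cost [7]. The second approach recomputes the allowed risk from the previous solution after each measurement [8, 9]. Bartos et al. [10] combine this reconditioning with optimized feedback for centralized systems with additive Gaussian noise.

For multiplicative noise, centralized moment formulations and the optimality of affine, possibly randomized, policies are studied in [11, 12, 13]. Near-optimality of local controllers is known for unconstrained networks without multiplicative noise [14, 15, 16]. The spatial decay result for constrained programs in [17] requires linearly independent active constraints.

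This paper strengthens the theorem of [1] in three steps.

- Theorem 1 assumes only mean-square stabilizability and initial feasibility. It gives recursive feasibility from the measured state, unconditional chance constraint satisfaction, exponential convergence of each subsystem, and a bound on the total cost. The online problems need not be solved to optimality.
- Theorem 2 shows that, for large horizon and range, the scheme loses neither feasibility nor performance against convergent causal controllers that satisfy the Cantelli constraints.
- Theorem 3, the main result, makes the horizon, the range and the number of communication rounds independent of the network size. It assumes subexponential growth, positive definite weights, bounded local second moments and a uniform constraint margin.

To our knowledge, no size-independent near-optimality result was available for chance-constrained networks with multiplicative noise. The key step is a bound on each individual Lagrange multiplier that is uniform in the network size and needs no linear independence.

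Section 2 describes the network and the constraints. Section 3 formulates the MPC problem, and Section 4 constructs its terminal ingredients. Section 5 contains the algorithm and the theorems, and Section 6 gives two examples. The lemmas and theorems are proved in the appendix.

### Notation

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the spectral norm, $\dagger$ the pseudoinverse and $\preceq$ the semidefinite order. For random vectors, $\langle\xi,\zeta\rangle=\mathbb E\,\xi^\top\zeta$ and $\|\xi\|^2=\langle\xi,\xi\rangle$. Superscripts $x$ and $u$ select state and input components.

## 2 Distributed systems and chance constraints

The subsystems $i=1,\dots,M$ are the nodes of a connected undirected graph. Let $\mathcal B(i,n)=\{j:\operatorname{dist}(i,j)\le n\}$ and $\mathcal N_i=\mathcal B(i,1)$. In one communication round, every subsystem exchanges a message with its neighbors. We stack the local state and input as $y_i=(x_i,u_i)$.

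### 2.1 Problem setup

The initial state $x(0)$ is deterministic, and

$$x_i(k+1)=F_iy_{\mathcal N_i}(k)+d_i(k),\qquad d_i(k)=w_i(k)\,G_iy_{\mathcal N_i}(k).\tag{1}$$

The only input that enters (1) is $u_i$. This is the model of [1], with global matrices $F=[A\ B]$ and $G=[C\ D]$. At time $k+1$, subsystem $i$ can compute the *innovation* $d_i(k)$ from local measurements.

**Assumption 1.** There is a filtration $(\mathcal F_k)$ such that $w(k)$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_kw(k)=0$ and $\mathbb E_kw(k)w(k)^\top=I$, where $\mathbb E_k=\mathbb E\{\cdot\mid\mathcal F_k\}$.

This covers noise that is independent over time and has uncorrelated components of zero mean and unit variance. A *controller* is any adapted square-integrable input process. It may be nonlinear and centralized.

**Assumption 2.** There is $\gamma\ge1$ such that, from every initial state, some controller achieves $\sum_k\mathbb E|y(k)|^2\le\gamma|x(0)|^2$.

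A controller has *range* $r$ if $u_i(k)$ is a function of those $w_j(s)$, $s<k$, with $\operatorname{dist}(i,j)\le r(k-s)$. It may depend on all of $x(0)$. Thus new information travels at most $r$ hops per sample.

The cost is $J_\infty=\sum_{k\ge0}\mathbb E\,\ell(y(k))$. Here $\ell(y)=y^\top Sy$, and $S$ is block-diagonal with blocks $S_i=\operatorname{diag}(Q_i,R_i)\succeq0$. There are finitely many chance constraints

$$\Pr\big(h_c^\top y(k)\le1\big)\ge p_c,\qquad k\ge0,\tag{2}$$

where $p_c\in(0,1)$ and each $h_c\neq0$ acts on a single subsystem. Let $m$ and $\varsigma$ be the mean and standard deviation of $h_c^\top y(k)$, and let $f_c=\sqrt{p_c/(1-p_c)}$. We use the exact Cantelli form of (2) and its linearization from [1], with $\epsilon\in(0,1]$:

$$m+f_c\varsigma\le1,\tag{E}$$

$$m+\frac\epsilon2+\frac{f_c^2\varsigma^2}{2\epsilon}\le1.\tag{L}$$

Condition (L) implies (E), and (E) implies (2).

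Let $\kappa\ge1$ bound $\|F\|$, $\|G\|$, $\|S\|$, $\gamma$, all $|h_c|$, all $f_c$, and the number of constraints per subsystem. Let $b$ be a function with

$$|\mathcal B(i,n)|\le b(n)\quad\text{for all }i,n,\qquad n^{-1}\log b(n)\to0.$$

For a single network this is no restriction, since $b\equiv M$ works. Chains or grids of a fixed dimension share one $b$ for all $M$.

## 3 Stochastic MPC

The scheme has a horizon $N\ge1$, a tail length $L\ge1$ and a range $r\ge r_0$. We put $T=N+L$. It also uses parameters $\sigma\in(0,1)$ and $\bar\alpha>0$, and a terminal gain $K$ with $K_{ij}=0$ for $\operatorname{dist}(i,j)>r_0$. These are chosen in Section 4.

### 3.1 Predicted means and covariances

A *plan* starts from the measured state and applies

$$u_i(t)=v_i(t)+\sum_{s<t}\ \sum_{j\in\mathcal B(i,r(t-s))}\Theta_{ij}(t,s)\,d_j(s)\quad(t<N),\qquad u(t)=Kx(t)\quad(t\ge N).\tag{3}$$

Here $t$ is the prediction time. We write $y(t|k)$ when the sampling time $k$ matters. By induction, $x_i(t)$ involves $d_j(s)$ only if $\operatorname{dist}(i,j)\le r(t-s-1)$. Hence every affine feedback from states within distance $r$ has the first form in (3). In particular, so does $Kx(t)$.

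Let $E_j$ embed the state of subsystem $j$ in the global state. A plan has trajectory $y(t)=z(t)+\sum_{j,\,s<t}\Phi_j(t,s)d_j(s)$, where

$$\Phi^x_j(s+1,s)=E_j,\qquad \Phi_j^x(t+1,s)=F\Phi_j(t,s).$$

By Assumption 1, the innovations are centered and mutually uncorrelated. Their covariances $W_j(s)$ therefore satisfy

$$\operatorname{var}y(t)=\sum_{j,\,s<t}\Phi_j(t,s)W_j(s)\Phi_j(t,s)^\top,\qquad W_i(t)=G_i\big(z_{\mathcal N_i}z_{\mathcal N_i}^\top+\operatorname{var}y_{\mathcal N_i}\big)(t)\,G_i^\top.\tag{4}$$

In particular, the first two moments of a plan do not depend on the noise law.

Disturbance feedback and localized responses are standard for additive noise [18, 19]; see [20] for a different treatment of multiplicative noise. Here the $W_j$ depend on the plan, and we recover convexity with the variables $Y_j=\Phi_jW_j$. For $s<t<T$, consider

$$\begin{gathered}
z^x(0)=x(k),\qquad z^x(t+1)=Fz(t),\\
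Y_j^x(s+1,s)=E_j\hat W_j(s),\qquad Y_j^x(t+1,s)=FY_j(t,s),\\
\begin{bmatrix}Z_{ij}(t,s)&Y_{\mathcal N_i,j}(t,s)\\ Y_{\mathcal N_i,j}(t,s)^\top&\hat W_j(s)\end{bmatrix}\succeq0,\qquad \hat\Sigma_i(t)=\sum_{j,\,s<t}Z_{ij}(t,s),\\
\hat W_i(t)\succeq G_i\big(z_{\mathcal N_i}(t)z_{\mathcal N_i}(t)^\top+\hat\Sigma_i(t)\big)G_i^\top .
\end{gathered}\tag{5}$$

The relations without an index $s$ also apply at $t=0$. As part of (5), $Y^u$ has the sparsity pattern of $\Theta$, and $z^u=Kz^x$, $Y^u=KY^x$ for $t\ge N$. Blocks that vanish by sparsity are omitted. By a Schur complement, (5) is a system of linear matrix inequalities, each of which couples only nearby subsystems.

**Lemma 1.** Let Assumption 1 hold.

(a) Every solution of (5) defines, through $v=z^u$ and $\Theta=Y^u\hat W^\dagger$, a plan with mean $z$ and $\operatorname{var}y_{\mathcal N_i}(t)\preceq\hat\Sigma_i(t)$. Every plan gives a solution with equality.

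(b) Let $\pi$ be a controller with $u(t)=Kx(t)$ for $t\ge N$. Suppose that $r$ is at least the diameter of the graph, or that all $w_i(k)$ are independent and $\pi$ has range $r$. Then some plan has the same means as $\pi$ and satisfies $\operatorname{var}y_{\mathcal N_i}(t)\preceq\operatorname{var}y^\pi_{\mathcal N_i}(t)$ for all $i$ and $t<T$.

Part (b) rests on a projection argument, used for additive noise in [21].

### 3.2 Chance constraint reformulation

Cantelli's bound on the violation probability is

$$V(m,\varsigma)=\frac{\varsigma^2}{\varsigma^2+(1-m)^2}\quad\text{if }m<1,$$

with $V(1,0)=0$ and $V=1$ in all other cases. Let $V_c(t|k)$ be its value at the predicted moments of $h_c^\top y(t|k)$. The constraint $V\le\beta$ is void for $\beta\ge1$. For $0\le\beta<1$ it reads

$$m\le1,\qquad(1-\beta)\varsigma^2\le\beta(1-m)^2.\tag{6}$$

For $\beta=1-p_c$ this is (E). Replacing $(1-m)^2$ by a tangent $2a(1-m)-a^2$ gives a sufficient condition that is linear in the variables of (5). The choice $a=\epsilon$, $\beta=1-p_c$ gives (L). A feasible plan stays feasible if the tangent is taken at its own value of $1-m$.

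### 3.3 Cost function and terminal constraints

The cost of a plan is

$$J_N(k)=\sum_{t=0}^{N-1}\mathbb E_k\,\ell(y(t|k))+2\kappa\sum_{t=N}^{T-1}\mathbb E_k|y(t|k)|^2.\tag{7}$$

In place of terminal sets for the mean and the covariance, each subsystem constrains one scalar:

$$U_i(k)=\sum_{t=0}^{T-1}\sigma^{-t}\,\mathbb E_k|y_i(t|k)|^2.\tag{8}$$

### 3.4 Initial conditions and budgets

The *candidate* at time $k+1$ is the plan of time $k$, shifted by one step, with the observed $d(k)$ absorbed into $v$. By Section 3.1 it is again a plan. Its trajectory is $\tilde y(t|k+1)=y(t+1|k)$, and a tilde marks its other quantities.

The bounds in the constraints, called budgets, start at $\beta_c(t|0)=1-p_c$ and $\alpha_i(0)=\bar\alpha$. Following the reconditioning idea of [8, 9, 10], we update them by

$$\begin{aligned}
\beta_c(t|k+1)&=\tilde V_c(t|k+1)+\beta_c(t+1|k)-V_c(t+1|k),\qquad t\le N-2,\\
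\beta_c(N-1|k+1)&=\tilde V_c(N-1|k+1)+(1-p_c)/2,\\
\alpha_i(k+1)&=\tilde U_i(k+1)+\sigma\big(\alpha_i(k)-U_i(k)\big).
\end{aligned}\tag{9}$$

### 3.5 MPC optimization problem

At time $k$, the problem is

$$\min_{\text{plans from }x(k)}J_N(k)\quad\text{s.t.}\quad V_c(t|k)\le\beta_c(t|k),\quad U_i(k)\le\alpha_i(k)\quad\text{for all }c,\ i,\ t<N.\tag{10}$$

With (5) and fixed tangents in (6), it becomes a sparse semidefinite program (SDP).

## 4 Distributed synthesis

A local terminal controller need not be assumed, because one always exists.

**Lemma 2.** Under Assumptions 1 and 2, there are $r_0\ge1$, $C_0$ and $\rho\in(0,1)$, depending only on $\kappa$, and a gain $K$ with $K_{ij}=0$ for $\operatorname{dist}(i,j)>r_0$, such that $u=Kx$ gives

$$\mathbb E|y(t)|^2\le C_0\rho^t|x(0)|^2.\tag{11}$$

The proof computes $K$ by a bounded number of local matrix operations. Under $u=Kx$, the variable $y_i(t)$ depends only on initial states in $\mathcal B(i,r_0(t+1))$. Setting the other initial states to zero in (11) gives

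$$\mathbb E|y_i(t)|^2\le C_0\rho^t\sum_{j\in\mathcal B(i,r_0(t+1))}|x_j(0)|^2.\tag{12}$$

Both bounds also hold conditionally, from any starting time.

We require $\sigma\in(\rho,1)$ and

$$C_0(\rho/\sigma)^L\,b\big(r_0(L+1)\big)\le\frac{1-\sigma}2,\qquad |h_c|^2\sigma^N\bar\alpha\le\frac{1-p_c}2\quad\text{for all }c.\tag{13}$$

The first inequality holds for all large $L$, because $b$ is subexponential.

## 5 Distributed optimization and main results

### 5.1 Algorithm

**Algorithm 1.** At $k=0$, compute a feasible plan for (10) and apply its first input. At every $k\ge1$:

1. Measure the local states and exchange states and innovations.
2. Form the candidate and update the budgets by (9).
3. Choose, as a measurable function of the available data, any feasible plan for (10) whose cost does not exceed that of the candidate.
4. Apply its first input.

Step 3 may solve the SDP with tangents taken at the candidate, for example by ADMM as in [1]. It may instead perform any finite number of block updates, in which a group of subsystems minimizes over its own SDP variables while the others are fixed. Such updates preserve feasibility and do not increase the cost. Groups that share no constraint can act in parallel.

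Step 2 and each single-subsystem update use only data within $O(rT)$ hops. If the candidate is always kept, the budgets are not needed and $O(r)$ rounds per sample suffice. No network-wide infeasibility test is required for $k\ge1$.

### 5.2 Main results

**Theorem 1.** Let Assumptions 1 and 2 and condition (13) hold, and let (10) be feasible at $k=0$. Then Algorithm 1 has the following properties.

1. Problem (10) is feasible at every $k$, for every noise realization.
2. $\mathbb E|y_i(k)|^2\le\bar\alpha\big(\tfrac{1+\sigma}2\big)^k$ for all $i$ and $k$.
3. The closed loop satisfies the chance constraints (2) for all $k$.
4. The closed-loop cost satisfies $J_\infty\le J_N(0)$.

The next two theorems say when the initial problem is feasible and how small $J_N(0)$ can be.

**Theorem 2.** Let Assumptions 1 and 2 hold. Fix $\sigma$ and $L$ as in (13), and for each $N$ take the largest $\bar\alpha$ that (13) allows. Let $r\ge r_0$ be at least the diameter of the graph. Then the following are equivalent.

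1. Problem (10) is feasible at $k=0$ for all large $N$.
2. Some controller $\pi$ satisfies (E) for all $c$ and $k$, and $\mathbb E|y(k)|^2\to0$.

For every such $\pi$, the upper limit of the optimal value of (10) as $N\to\infty$ is at most $J_\infty(\pi)$. If all $w_i(k)$ are independent, the same statements hold for every $r\ge r_0$, with $\pi$ restricted to controllers of range $r$.

For the main result, fix one of the forms (E) and (L), and a number $\Gamma\ge1$. Call a controller *admissible* if it satisfies this form for all $c,k$, and if

$$\mathbb E|y_i(k)|^2\le\Gamma^2\quad\text{for all }i,k.$$

Let $J^\star$ be the infimum of $J_\infty$ over all admissible controllers, including nonlinear and centralized ones.

**Assumption 3.** $S\succeq I/\kappa$. For some $\delta\in(0,\tfrac12]$, some controller satisfies the admissibility inequalities with their right-hand sides multiplied by $1-\delta$.

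This controller need not be known, local or convergent.

**Theorem 3.** Let Assumptions 1–3 hold. There are $\sigma$, $L$, $\bar\alpha$ and $C$, depending only on $(\kappa,b,\Gamma,\delta,\epsilon)$, with the following property. For every $\tau\in(0,\tfrac12]$ there are $N\le C\log(1/\tau)$ and $r$, depending only on these data and $\tau$, such that (13) holds and:

(a) Problem (10) has a feasible plan at $k=0$ with $J_N(0)\le(1+\tau)J^\star$. Started from such a plan, Algorithm 1 has all the properties of Theorem 1, and

$$J_\infty\le(1+\tau)J^\star.$$

(b) For the form (L), one can take $r\le C\log(1/\tau)$, and the SDP with tangents $a=\epsilon$ contains such a plan.

(c) A feasible initial plan with $J_N(0)\le(1+\tau)J^\star+\tau M$ can be computed in a number of communication rounds that depends only on the same data and $\tau$.

None of these parameters depends on $M$. By (c), an extra cost of $\tau$ per subsystem removes network-wide communication from the start-up as well.

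**Remark 1.** The probabilities in Theorem 1 are unconditional. The comparison classes in Theorems 2 and 3 are defined by (E) or (L). We claim no optimality among controllers that satisfy only (2) for one particular noise law. The local convex programs in (c) have a size independent of $M$, but they can be very large.

## 6 Examples

### 6.1 A chain outside the scope of [1]

Take a chain of scalar subsystems, with $M$ divisible by three and $S=I$. For $i=1,4,7,\dots$, and with $x_{M+1}=0$, let

$$x_i^+=2x_i+x_{i+1}+\tfrac15x_iw_i,\qquad x_{i+1}^+=x_{i+2},\qquad x_{i+2}^+=x_{i+3}+u_{i+2}.$$

Under neighbor feedback, no effective input sees $x_1$, so the mean dynamics keep the eigenvalue $2$. Under any linear feedback, the first unit vector is mapped in mean to a vector with first entry $2$. Hence no diagonal Lyapunov matrix exists either. Both structural assumptions of [1] fail.

The feedback $u_{i+2}=-x_{i+3}-8x_i-4x_{i+1}-2x_{i+2}$ decouples the triples and makes their mean dynamics nilpotent. The response of $x_i$ to its own innovation is $1,2,4,0,\dots$. So $a_k=\mathbb Ex_i(k)^2$ satisfies

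$$a_k=(a_{k-1}+4a_{k-2}+16a_{k-3})/25,\qquad k\ge3.$$

Since $21/25<1$, Assumption 2 holds with $\gamma$ independent of $M$. For uniformly bounded constraint data, the same feedback verifies Assumption 3 whenever $\max_i|x_i(0)|$ is below a threshold independent of $M$. Theorem 3 then applies with $b(n)=2n+1$.

### 6.2 The logarithmic range is necessary

**Proposition 1.** There is a family of networks satisfying Assumptions 1–3 with common constants, for which no range $r(\tau)=o(\log(1/\tau))$ allows controllers to reach the cost $(1+\tau)J^\star$ for all $M$ and all small $\tau$.

*Proof.* On a ring, give subsystem $i$ two scalar states with

$$x_i^+=\tfrac12(x_{i-1}+x_{i+1})+u_i+\zeta_iw_i,\qquad\zeta_i^+=0.$$

Let the noises be independent and $S=I$. Initially $\zeta_0=1$ and all other states vanish. Impose only the constraints $\zeta_i/4\le1$.

Write $A$ for the averaging matrix. The unconstrained optimal feedback is $u=\phi(A)x$, where

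$$\phi(\lambda)=-\frac{\lambda P}{1+P},\qquad P=1-\lambda\phi(\lambda)=\tfrac12\big(\lambda^2+\sqrt{\lambda^4+4}\big).$$

Its cost is at most $3$ times the squared norm of the initial state. So the assumptions hold with $\gamma=3$, $\Gamma=2$ and $\delta=\tfrac14$, and this feedback attains $J^\star\le3$.

Expanding the quadratic cost at its minimizer gives $J_\infty-J^\star\ge\mathbb E|u(1)-u^\star(1)|^2$, where $u_i^\star(1)=\phi(A)_{i0}w_0(0)$. For a controller of range $r$, the input $u_i(1)$ is independent of $w_0(0)$ when $\operatorname{dist}(i,0)>r$. As $M\to\infty$, the entry $\phi(A)_{i0}$ tends to the Fourier coefficient $\hat\phi_i$ of $\phi(\cos\omega)$. A range that works for all $M$ must therefore satisfy

$$\sum_{|i|>r(\tau)}\hat\phi_i^2\le3\tau.$$

If $r(\tau)=o(\log(1/\tau))$, these coefficients decay faster than every exponential. Then $\phi(\cos\omega)$ extends to an entire function, and $\cos^4\omega+4$ is the square of an entire function. This is impossible, because it has a simple zero where $\cos\omega=1+\mathrm i$. ∎

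## 7 Conclusion

Feedback on local innovations gives an exact and sparse convex description of the moments under multiplicative noise. With reconditioned budgets, it yields closed-loop guarantees for every mean-square stabilizable network from every feasible initial state. Under subexponential growth and Assumption 3, the scheme approaches the centralized mean–variance optimum with parameters independent of the network size. We have not determined the best dependence of the range on $\tau$ for the exact form (E).

## Appendix A. Proof of Lemma 1

(a) The block inequalities in (5) give $Y_j\hat W_j^\dagger\hat W_j=Y_j$ and $Z_{ij}\succeq Y_{\mathcal N_i,j}\hat W_j^\dagger Y_{\mathcal N_i,j}^\top$. By the first identity and the linear recursions, the responses of the plan satisfy $\Phi_j\hat W_j=Y_j$.

Suppose that $W_j(s)\preceq\hat W_j(s)$ for all $j$ and all $s<t$. Then (4) gives

$$\operatorname{var}y_{\mathcal N_i}(t)\preceq\sum_{j,\,s<t}\Phi_{\mathcal N_i,j}\hat W_j\Phi_{\mathcal N_i,j}^\top=\sum_{j,\,s<t}Y_{\mathcal N_i,j}\hat W_j^\dagger Y_{\mathcal N_i,j}^\top\preceq\hat\Sigma_i(t).$$

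Hence $W_i(t)\preceq\hat W_i(t)$, and the claim follows by induction. Conversely, for a given plan take $\hat W_j=W_j$, $Y_j=\Phi_jW_j$ and $Z_{ij}=\Phi_{\mathcal N_i,j}W_j\Phi_{\mathcal N_i,j}^\top$.

(b) Let $d^\pi$ be the innovations under $\pi$. Put

$$z=\mathbb Ey^\pi,\quad\hat W_j(s)=\operatorname{var}d_j^\pi(s),\quad Y_j(t,s)=\mathbb E\,y^\pi(t)d_j^\pi(s)^\top,\quad Z_{ij}=Y_{\mathcal N_i,j}\hat W_j^\dagger Y_{\mathcal N_i,j}^\top.$$

The linear equations in (5) follow from (1) and Assumption 1. The block inequalities hold because $d_j^\pi(s)$ lies almost surely in the range of $\hat W_j(s)$.

The innovations are uncorrelated, so $\sum Y_j\hat W_j^\dagger d_j^\pi$ is the orthogonal projection of $y^\pi(t)-z(t)$ onto their span. Therefore $\hat\Sigma_i(t)\preceq\operatorname{var}y^\pi_{\mathcal N_i}(t)$, which also gives the last inequality in (5).

The sparsity condition is void if $r$ is at least the diameter. Otherwise, let $\operatorname{dist}(i,j)>r(t-s)$. Then $w_j(s)$ is independent of the pair $(u_i^\pi(t),y^\pi(s))$, so $Y_{ij}^u(t,s)=0$. Now apply (a). ∎

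## Appendix B. Proof of Lemma 2

For $P\succeq0$, let $\operatorname{diag}(P)$ be its block-diagonal part, and define

$$H(P)=I+F^\top PF+G^\top\operatorname{diag}(P)G,\qquad x^\top\mathcal T(P)x=\min_u\,y^\top H(P)y.$$

Then $y^\top H(P)y=|y|^2+\mathbb E\,x^{+\top}Px^+$. The map $\mathcal T$ is continuous, monotone and concave, and $\mathcal T(0)=I$. The matrix $P_n=\mathcal T^n(0)$ represents the optimal $n$-step cost. By Assumption 2, $I\preceq P_n\preceq\kappa I$ for $n\ge1$, and $P_n$ increases to a fixed point $P_\infty\preceq\kappa I$.

We bound the rate as in relaxed dynamic programming [22]. If $P_n\succeq aP_\infty$ with $a\in[0,1]$, then

$$P_{n+1}\succeq aP_\infty+(1-a)I\succeq\big(a+(1-a)/\kappa\big)P_\infty.$$

Thus $P_{n+1}-P_n\preceq\kappa(1-1/\kappa)^nI\preceq I/2$ for some $n\ge1$ depending only on $\kappa$. The minimizing gain $K_n=-H_{uu}(P_n)^{-1}H_{ux}(P_n)$ satisfies

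$$\mathbb E\,x^{+\top}P_nx^+\le x^\top P_nx-\tfrac12|x|^2.$$

The same inequality holds with $\tfrac14$ in place of $\tfrac12$ whenever $\|K-K_n\|$ is below a threshold depending only on $\kappa$. Every such $K$ satisfies (11) with $\rho=1-1/(4\kappa)$.

The gain $K_n$ is obtained from $F$ and $G$ by a bounded number of sums, products, block-diagonal parts and inversions. The inverted matrices are symmetric, with spectrum in $[1,1+2\kappa^3]$. Replace each inversion by a polynomial that approximates $1/\lambda$ uniformly on $[\tfrac12,2+2\kappa^3]$. Near the exact iterates, all the operations are Lipschitz in the spectral norm, with constants depending only on $\kappa$. So a degree depending only on $\kappa$ gives a gain within the threshold. Sums, products and block-diagonal parts of banded matrices are banded, which gives $r_0$. ∎

## Appendix C. Proof of Theorem 1

*Recursive feasibility.* Suppose that the plan at time $k$ is feasible. Each new budget in (9) is then the candidate's value plus a nonnegative number. So the candidate is feasible at time $k+1$.

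*Convergence.* Since $\tilde y(t|k+1)=y(t+1|k)$,

$$\mathbb E_k\tilde U_i(k+1)\le\sigma U_i(k)+\sigma^{1-T}\,\mathbb E_k|y_i(T|k)|^2.$$

Apply (12) from prediction time $N$, and use $\mathbb E_k|x_j(N|k)|^2\le\sigma^NU_j(k)\le\sigma^N\alpha_j(k)$. With (9), this gives

$$\mathbb E_k\alpha_i(k+1)\le\sigma\alpha_i(k)+C_0(\rho/\sigma)^L\sum_{j\in\mathcal B(i,r_0(L+1))}\alpha_j(k).$$

By (13) and induction, $\mathbb E\alpha_i(k)\le\bar\alpha\big(\frac{1+\sigma}2\big)^k$. Property 2 follows from $|y_i(k)|^2\le U_i(k)\le\alpha_i(k)$. If $h_c$ acts on subsystem $i$, we also obtain

$$\mathbb E\big(h_c^\top y(N|k)\big)^2\le|h_c|^2\sigma^N\,\mathbb E\alpha_i(k)\le(1-p_c)/2.\tag{14}$$

*Chance constraints.* Let $X$ have mean $m$ and standard deviation $\varsigma$. For every $a\ge0$,

$$V(m,\varsigma)\le1-2a(1-m)+a^2\big((1-m)^2+\varsigma^2\big)=\mathbb E\big(1-a(1-X)\big)^2.\tag{15}$$

If $m<1$, equality holds for $a=(1-m)/((1-m)^2+\varsigma^2)$. We claim that

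$$\mathbb E_k\tilde V_c(t|k+1)\le V_c(t+1|k).$$

Take $X=h_c^\top y(t+1|k)$, and let $(m,\varsigma)$ be its moments given $\mathcal F_k$. There are three cases.

- If $m<1$, apply (15) conditionally on $\mathcal F_{k+1}$, with the value of $a$ that gives equality at time $k$. Then take $\mathbb E_k$.
- If $(m,\varsigma)=(1,0)$, then $X=1$ almost surely and both sides vanish.
- Otherwise the right side equals $1$.

By the claim and (9), $\mathbb E\beta_c(t|k+1)\le\mathbb E\beta_c(t+1|k)$ for $t\le N-2$. By (14) and (15) with $a=1$, $\mathbb E\beta_c(N-1|k+1)\le1-p_c$. Induction on $k$ gives $\mathbb E\beta_c(t|k)\le1-p_c$ for all $t<N$ and all $k$.

Finally, $y(k)$ is known at time $k$, so $V_c(0|k)$ is the indicator of the event $h_c^\top y(k)>1$. Hence

$$\Pr\big(h_c^\top y(k)>1\big)=\mathbb EV_c(0|k)\le\mathbb E\beta_c(0|k)\le1-p_c.$$

*Cost.* Condition (13) implies $C_0\rho^L\le\tfrac12$, so $\mathbb E_k|y(T|k)|^2\le\tfrac12\mathbb E_k|y(N|k)|^2$. Since $\ell(y)\le\kappa|y|^2$,

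$$\mathbb E_k\tilde J_N(k+1)-J_N(k)+\ell(y(k))=\mathbb E_k\big\{\ell(y(N|k))-2\kappa|y(N|k)|^2+2\kappa|y(T|k)|^2\big\}\le0.$$

Use $J_N(k+1)\le\tilde J_N(k+1)$, take expectations and sum over $k$. ∎

## Appendix D. Proof of Theorem 2

Let $\pi$ be as in statement 2. Follow $\pi$ for $t<N$, switch to $u=Kx$, and apply Lemma 1(b). The resulting plan has the same means and no larger local covariances, so it satisfies (E) for $t<N$. By (11), for some $C$ independent of $N$,

$$\sigma^NU_i(0)\le\sum_{t<N}\sigma^{N-t}\,\mathbb E|y^\pi(t)|^2+C\,\mathbb E|x^\pi(N)|^2,\qquad J_N(0)\le J_\infty(\pi)+C\,\mathbb E|x^\pi(N)|^2.$$

The first bound tends to zero, while $\sigma^N\bar\alpha$ is a fixed positive number. This proves statement 1 and the cost bound.

Conversely, start from a feasible plan and always keep the candidate. By Theorem 1, this controller converges. It satisfies (E) for $k<N$ by feasibility, and for $k\ge N$ by (14) and (15). Induction on (1) and (3) shows that it has range $r$. ∎

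## Appendix E. Proof of Theorem 3

The constants $C$, $\mu_0$ and $\mu_1$ below depend only on $(\kappa,b,\Gamma,\delta,\epsilon)$, and $C$ may change from line to line. A *site* is a pair $a=(i,t)$. We write $y_a=y_i(t)$ and $|(i,t)-(j,s)|=\operatorname{dist}(i,j)+|t-s|$. Subexponential growth gives, for every $\mu>0$,

$$\sup_a\sum_{a'}e^{-\mu|a-a'|}\le C(\mu,b)<\infty.\tag{16}$$

A *trajectory* on $[s,N]$ is an adapted square-integrable solution of (1). It is *null* if $x(s)=0$.

### E.1 Two weighted estimates

The argument adapts the exponential-weight energy method for elliptic equations (Caccioppoli and Agmon estimates).

Start the system under $u=Kx$ at a site $a'$, with an adapted state $\xi$ supported on that subsystem. By (12), there is $\mu_0\in(0,1]$ such that

$$\|y_a\|\le Ce^{-2\mu_0|a-a'|}\|\xi\|.\tag{17}$$

**Lemma 3.** Let $0<\mu\le\mu_0$ and $\theta_a=e^{-\mu|a-a_0|}$ for a site $a_0$. Let $y$ be a trajectory on $[s,N]$. Put $\iota_{(j,s)}=\|x_j(s)\|$, and $\iota_a=0$ at later times. Then there is $e$ such that $(\theta_ay_a+e_a)_a$ is a null trajectory and

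$$\|e_a\|\le C\sum_{a'}e^{-\mu_0|a-a'|}\min(\theta_a,\theta_{a'})\big(\mu\|y_{a'}\|+\iota_{a'}\big),$$

with $C$ independent of $\mu$.

*Proof.* The process $\theta y$ satisfies (1) with the additional term

$$\sum_{j\in\mathcal N_i}\big(\theta_{(i,t+1)}-\theta_{(j,t)}\big)\big(F_{ij}+w_i(t)G_{ij}\big)y_j(t)$$

at the site $(i,t+1)$. Each summand has norm at most $C\mu\theta_{(j,t)}\|y_j(t)\|$. Let $e$ solve (1) with these terms subtracted, with $e^u=Ke^x$ and $e_j^x(s)=-\theta_{(j,s)}x_j(s)$. Then $\theta y+e$ is null. Superposition and (17) give

$$\|e_a\|\le C\sum_{a'}e^{-2\mu_0|a-a'|}\theta_{a'}\big(\mu\|y_{a'}\|+\iota_{a'}\big).$$

Finally, $\theta_{a'}\le e^{\mu_0|a-a'|}\min(\theta_a,\theta_{a'})$. ∎

**Lemma 4.** Let $y$ be a trajectory on $[s,N]$ and let $H\ge1$. Suppose that random vectors $q_a$ satisfy $\sum_a\langle q_a,\zeta_a\rangle=0$ for every null trajectory $\zeta$, and that

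$$\|q_a\|\le H\|y_a\|,\qquad\langle q_a,y_a\rangle\ge\|y_a\|^2/H\qquad\text{for all }a.$$

Then there are $C_H,\mu_H>0$, depending only on $H$, $\kappa$ and $b$, such that

$$\|y_i(t)\|^2\le C_H\sum_je^{-\mu_H(\operatorname{dist}(i,j)+t-s)}\|x_j(s)\|^2.$$

*Proof.* Apply Lemma 3 with $a_0=(i,t)$. Put $X^2=\sum_a\theta_a\|y_a\|^2$ and $X_0^2=\sum_a\theta_a\iota_a^2$. Using $\min(\theta_a,\theta_{a'})\le\sqrt{\theta_a\theta_{a'}}$, the bound (16) and the Schur test, we get

$$X^2/H\le\sum_a\theta_a\langle q_a,y_a\rangle=-\sum_a\langle q_a,e_a\rangle\le CH(\mu X^2+XX_0).$$

For $\mu=\min\{\mu_0,1/(2CH^2)\}$, this gives $X\le2CH^2X_0$. The claim follows from $\|y_i(t)\|\le X$. ∎

### E.2 Proof of (a) and (b)

**Step 1: a tightened centralized problem.** Let $0<\eta\le\delta/4$. To each site $a=(i,t)$ attach the function $g(y_a)=\|y_a\|^2/\Gamma^2$. For each constraint $c$ of subsystem $i$, attach also

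$$g(y_a)=m+\sqrt{f_c^2\varsigma^2+\eta^2}\quad\text{in case (E)},\qquad g(y_a)=m+\frac\epsilon2+\frac{f_c^2\varsigma^2}{2\epsilon}\quad\text{in case (L)}.$$

All these functions are convex and differentiable on $L^2$, and $g(0)\le\tfrac12$. The last two have gradient

$$\nabla g=h_c\big(1+\omega\,(h_c^\top y_a-m)\big),\tag{18}$$

where $\omega=f_c^2/\sqrt{f_c^2\varsigma^2+\eta^2}$ and $\omega=f_c^2/\epsilon$, respectively. In all cases $\|\nabla g\|\le C$ on the ball $\|y_a\|\le2\Gamma$, uniformly in $\eta$.

Minimize $I(y)=\sum_{t=0}^N\mathbb E\,\ell(y(t))$ over all trajectories from $x(0)$, subject to $g\le1-\eta$ for all attached functions. The trajectory $\bar y$ from Assumption 3 satisfies

$$g(\bar y_a)\le1-\delta+\eta\le1-\eta-\delta/2.$$

The objective is strongly convex, there are finitely many constraints, and Slater's condition holds. So there are a minimizer $y^*$ and multipliers $\lambda_{g,a}\ge0$ that satisfy complementary slackness, and

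$$q_a=2S_iy_a^*+\sum_g\lambda_{g,a}\nabla g(y_a^*)$$

is orthogonal to all null trajectories. Put $\lambda_a=\sum_g\lambda_{g,a}$.

**Step 2: every multiplier is bounded.** Apply Lemma 3 to $\bar y-y^*$. This trajectory is null and has norm at most $2\Gamma$ at each site, so $\|e_a\|\le C\mu\theta_a$. For an active constraint, convexity gives $\langle\nabla g(y_a^*),\bar y_a-y_a^*\rangle\le-\delta/2$. Also, $\|q_a\|\le C(1+\lambda_a)$. Hence

$$0=\sum_a\big\langle q_a,\theta_a(\bar y_a-y_a^*)+e_a\big\rangle\le\sum_a\theta_a\big[C-(\delta/2-C\mu)\lambda_a\big].$$

Choose $\mu$ with $C\mu\le\delta/4$. Then (16) gives $\lambda_{a_0}\le C$. The site $a_0$ was arbitrary.

If $\lambda_a>0$, some $g$ satisfies $g(y_a^*)-g(0)\ge\tfrac38$, and so $\|y_a^*\|\ge1/C$. At every site, therefore,

$$\lambda_a\le C\min\{1,\|y_a^*\|,\|y_a^*\|^2\}.\tag{19}$$

**Step 3: decay and cost of $y^*$.** By (19), $\|q_a\|\le C\|y_a^*\|$. For an active constraint, $\langle\nabla g(y_a^*),y_a^*\rangle\ge g(y_a^*)-g(0)\ge0$. Thus $\langle q_a,y_a^*\rangle\ge2\|y_a^*\|^2/\kappa$. Lemma 4, together with (16) and $|x_j(0)|\le\Gamma$, gives

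$$\|y_i^*(t)\|^2\le Ce^{-\mu_1t},\qquad\|y^*(t)\|^2\le Ce^{-\mu_1t}|x(0)|^2.\tag{20}$$

An admissible controller $\pi$ satisfies $g\le1+\eta$ at every site. Since $y^*$ minimizes the Lagrangian, (19) gives

$$I(y^*)\le J_\infty(\pi)+2\eta\sum_a\lambda_a\le J_\infty(\pi)+C\eta\,I(y^*).$$

Consequently,

$$(1-C\eta)\,I(y^*)\le J^\star.\tag{21}$$

**Step 4: the optimal feedback is almost local.** In this step, $C'$ and $\mu'$ may depend on $\eta$ in case (E), but not in case (L). They never depend on $M$ or $N$.

By (18) and (19), $q_a=2S_ay_a^*+2l_a$, where $l_a$ and $S_a$ are deterministic and $I/\kappa\preceq S_a\preceq C'I$. So $y^*$ is the unique minimizer of the unconstrained cost $\sum_a\mathbb E\{y_a^\top S_ay_a+2l_a^\top y_a\}$. Dynamic programming gives

$$u^*(t)=\mathbb Eu^*(t)+K_t\big(x^*(t)-\mathbb Ex^*(t)\big),$$

where the $K_t$ are the optimal gains of the same problem with $l_a=0$.

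Start the feedback $u(t)=K_tx(t)$ at a site $a'=(j,s)$, from an adapted state $\xi$ supported on subsystem $j$. The resulting trajectory is optimal for the problem with $l_a=0$ on $[s,N]$. Lemma 4 applies to it with the vectors $S_ay_a$, and gives

$$\|y_a\|\le C'e^{-2\mu'|a-a'|}\|\xi\|.\quad\text{In particular,}\quad\|(K_s)_{ij}\|\le C'e^{-2\mu'\operatorname{dist}(i,j)}.\tag{22}$$

Let $K_t^r$ be $K_t$ with all blocks at distance greater than $r$ set to zero. Let $y^r$ be the trajectory from $x(0)$ under

$$u(t)=\mathbb Eu^*(t)+K_t^r\big(x(t)-\mathbb Ex^*(t)\big).$$

The null trajectory $\Delta=y^r-y^*$ satisfies

$$\Delta^u(t)=K_t\Delta^x(t)+\nu(t),\qquad\nu(t)=(K_t^r-K_t)\big(\Delta^x(t)+x^*(t)-\mathbb Ex^*(t)\big).$$

Let $[\![y]\!]$ denote either $\max_a\|y_a\|$ or $(\sum_a\|y_a\|^2)^{1/2}$. The term $\nu_j(t)$ enters only the input of subsystem $j$ at time $t$ and its state at time $t+1$. Bounding row and column sums by (22) and (16), we obtain for both norms

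$$[\![\Delta]\!]\le C'[\![\nu]\!],\qquad[\![\nu]\!]\le C'e^{-\mu'r}\big([\![\Delta]\!]+[\![y^*]\!]\big).$$

After enlarging $C'$, it follows that for $r\ge C'$,

$$[\![\Delta]\!]\le\chi\,[\![y^*]\!],\qquad\chi=C'e^{-\mu'r}.\tag{23}$$

**Step 5: choice of the parameters.** Fix $\sigma$ with $\max\{\rho,e^{-\mu_1}\}<\sigma<1$, and fix $L$ as in (13). Follow $y^r$ for $t<N$ and apply $u=Kx$ afterwards. By Section 3.1, this is a plan.

Given $N$ and $\eta$, take the smallest $r\ge\max\{r_0,C'\}$ for which $\chi\le\eta\sigma^N/C$, with $C$ large. By (23) in the maximum norm and the gradient bound, $g(y_a^r)\le1-\eta/2$ at all sites. So the plan satisfies (E) for $t<N$, and also (L) in case (L).

By (20) and (23), $\|y_i^r(t)\|^2\le C(e^{-\mu_1t}+\sigma^{2N})$ for $t\le N$. Using (12) for the tail,

$$U_i(0)\le C\sum_{t=0}^N\sigma^{-t}\big(e^{-\mu_1t}+\sigma^{2N}\big)\le C.$$

Let $\bar\alpha$ be this last constant plus one. It does not depend on $N$ or $\eta$, and the plan is feasible.

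Now take the smallest $N$ such that $e^{-\mu_1N}\le\eta$ and the second inequality in (13) holds. By (23) in the quadratic norm, the first sum in (7) is at most $(1+\kappa\chi)^2I(y^*)$. By (11), (20) and (23), the second sum is at most

$$C\|x^r(N)\|^2\le C\big(e^{-\mu_1N}|x(0)|^2+\chi^2I(y^*)\big)\le C\eta\,I(y^*).$$

With (21), this gives $J_N(0)\le\frac{1+C\eta}{1-C\eta}J^\star$ for small $\eta$. Taking $\eta$ to be a sufficiently small constant multiple of $\tau$ gives $J_N(0)\le(1+\tau)J^\star$ and $N\le C\log(1/\tau)$. Theorem 1 completes the proof of (a).

In case (L), $C'$ and $\mu'$ do not depend on $\eta$. Hence $r\le C(N+\log(1/\eta))\le C\log(1/\tau)$. The plan satisfies (L), so by Lemma 1(a) it is a feasible point of the SDP. This proves (b). ∎

### E.3 Proof of (c)

We average the solutions of local problems, as is done for linear programs in [23]. By (4), the feasibility and cost of a plan do not depend on the noise law. We may therefore compute with independent random signs $w_i(k)=\pm1$.

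The inputs $u_j(0),\dots,u_j(N-1)$ of a controller of range $r$ then form a vector $\xi_j$ in a finite-dimensional space, with norm $(\sum_t\|u_j(t)\|^2)^{1/2}$. Continue with $u=Kx$ from time $N$. Let $J^i(\xi)$ be the share of subsystem $i$ in (7). Let $\Psi_i(\xi)$ be the maximum of $U_i-\bar\alpha$ and of the numbers $m+f_c\varsigma-1$ for the constraints of subsystem $i$ at times $t<N$.

These functions are convex, and they involve only the $\xi_j$ and $x_j(0)$ within distance $D=r_0(T+1)$ of $i$. On the set

$$\Xi=\{\xi:|\xi_j|\le\Gamma\sqrt N\text{ for all }j\},$$

they are Lipschitz with respect to $\max_{j\in\mathcal B(i,D)}|\xi_j-\xi_j'|$, with a constant $\Lambda$ independent of $M$. Step 5 provides $\xi^\circ\in\Xi$ with

$$\Psi_i(\xi^\circ)\le-\eta/2\quad\text{for all }i,\qquad\sum_iJ^i(\xi^\circ)\le(1+\tau)J^\star.$$

Let $\vartheta_i$ be the probability distribution on $\mathcal B(i,R)$ with $\vartheta_i(l)$ proportional to $e^{-\mu\operatorname{dist}(i,l)}$. Comparison with the untruncated distributions gives, for $\operatorname{dist}(i,j)\le D$,

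$$\sum_l|\vartheta_i(l)-\vartheta_j(l)|\le e^{2\mu D}-1+4\sum_{n>R}b(n)e^{-\mu n}.$$

Choose first $\mu$ and then $R$ so that the right side is at most $\eta'/(\Lambda\Gamma\sqrt N)$, where $\eta'=\min\{\eta/2,\tau\}$.

Each subsystem $l$ computes a minimizer $\xi^l\in\Xi$ of

$$\sum_i\vartheta_i(l)J^i(\xi)\quad\text{subject to}\quad\Psi_i(\xi)\le-\eta/2\quad\text{for }i\in\mathcal B(l,R).$$

Components that do not occur are set to zero. This problem uses only data within a bounded distance of $l$, and $\xi^\circ$ is feasible for it. Each subsystem $j$ then sets $\hat\xi_j=\sum_l\vartheta_j(l)\xi_j^l$.

On $\mathcal B(i,D)$, the components of $\hat\xi$ differ from those of $\sum_l\vartheta_i(l)\xi^l$ by at most $\eta'/\Lambda$. Convexity therefore gives $\Psi_i(\hat\xi)\le-\eta/2+\eta'\le0$. By convexity and the optimality of each $\xi^l$,

$$\sum_iJ^i(\hat\xi)\le\sum_l\sum_i\vartheta_i(l)J^i(\xi^l)+\eta'M\le\sum_iJ^i(\xi^\circ)+\tau M.$$

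Lemma 1(b) converts $\hat\xi$ into a feasible plan of no larger cost. That construction uses only moments of variables within a bounded distance of each other. All distances involved depend only on $(\kappa,b,\Gamma,\delta,\epsilon,\tau)$, and hence so does the number of rounds. ∎
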